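# How Often Must the Representation Be Refitted in Adversarial Low-rank Markov Decision Processes?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study low-rank MDPs with adversarial full-information losses when the learner may update its policy after each of $K$ episodes, but may read its trajectories and refit its transition model only $B$ times. Against a fixed comparator, we obtain $\widetilde O(\sqrt K)$ regret with $O(\log M\log\log K)$ prescheduled refits, where $M$ is the size of the model class. A single switch of the comparator changes the answer. For $m\ge1$ switches, the minimax regret is
$$\widetilde\Theta\big(\sqrt{mK}+(K/B)^{2/3}\big)\qquad\text{and}\qquad\widetilde\Theta\big(\sqrt{mK}+K^{2/3}/B\big)$$
for fixed and adaptive refit schedules, respectively. These rates suppress polynomial factors in the rank $d$, the number of actions, the effective horizon and $\log M$. Square-root regret against one switch therefore takes $\widetilde\Theta(K^{1/4})$ prescheduled refits or $\widetilde\Theta(K^{1/6})$ adaptive ones. The second lower bound holds with rank two and two actions, whereas $O(d\log K)$ adaptive refits suffice when the features are known. This separates low-rank MDPs from linear MDPs exponentially in the number of model updates.

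## 1 Introduction

Low-rank Markov decision processes (MDPs) are a standard model of representation learning in reinforcement learning (RL). Their transition kernel factors through unknown features, which the learner estimates by fitting a model class to its trajectories (Agarwal et al., 2020; Uehara et al., 2022). Zhao et al. (2023) introduced the version with adversarial losses and full-information feedback, and their algorithm POLO has regret $\widetilde O(K^{5/6})$. Liu et al. (2024) improved this to $\widetilde O(K^{2/3})$. Liu et al. (2025) reached $\widetilde O(\sqrt K)$ with an information-theoretic method that updates a posterior over models after every episode.

POLO runs on two clocks. Its policy reacts to every new loss function, but its representation is refitted only once per epoch of $L$ episodes. Its analysis balances a term $K/\sqrt L$ against a term growing with $\sqrt{KL}$, and ends up with order $K^{2/3}$ refits. Refitting is the step that requires gathering the data and retraining the model. Since only the losses are adversarial, it is unclear why this step should be frequent. We therefore ask:

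*How many times can an adversary who controls only the losses force the learner to refit its representation?*

We answer this question with an algorithm called **P**olicy **O**ptimization with **S**tale **E**nsembles (POSE) and matching lower bounds. Against a fixed comparator, polylogarithmically many prescheduled refits give square-root regret. If the comparator may switch once, the required number is $K^{1/4}$ for a fixed schedule and $K^{1/6}$ for an adaptive one. With known features, the adaptive number falls to $O(d\log K)$. Table 1 lists the results.

Two ideas drive the upper bounds.

1. POSE averages action values over all surviving models. A model is then charged for stale data only in its last epoch. A model is also suspended when it predicts too many visits to poorly explored pairs, which makes that charge small.
2. Against a fixed comparator, the learner can be *pessimistic* about the errors of a stale model. The exploration bonuses that the comparator collected earlier pay for this pessimism.

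**Table 1.** Dependence on $K$, $m$ and $B$ under full information, omitting logarithms in the regret. Liu et al. (2025) state their low-rank application for linear losses. Only the first two algorithms are oracle-efficient.

| Result | Comparator | Regret | Refits | Unknown features |
|---|---|---|---|---|
| Zhao et al. (2023) | fixed | $K^{5/6}$ | $K^{2/3}$ | ✓ |
| Liu et al. (2024) | fixed | $K^{2/3}$ | $K^{2/3}$ | ✓ |
| Liu et al. (2025) | fixed | $\sqrt K$ | $K$ | ✓ |
| Theorem 4.2 | fixed | $\sqrt K$ | $\log M\log\log K$, prescheduled | ✓ |
| Theorems 4.1, 4.4 | $m$ switches | $\sqrt{mK}+(K/B)^{2/3}$, tight | $B$, prescheduled | ✓ |
| Theorems 4.1, 4.4 | $m$ switches | $\sqrt{mK}+K^{2/3}/B$, tight | $B$, adaptive | ✓ |
| Theorem 4.3 | $m$ switches | $\sqrt{mK}$ | $d\log K$, adaptive | ✗ |

### 1.1 Additional Related Works

**RL with Limited Adaptivity.** For fixed losses, order $\log\log K$ batches are necessary and sufficient in bandits (Perchet et al., 2016; Gao et al., 2019), and similar results hold in tabular MDPs (Qiao et al., 2022; Zhang et al., 2022). Wang et al. (2021) and Xiong et al. (2023) treat fixed losses with function approximation. They obtain regret $\sqrt K+K/B$ on a fixed grid, and logarithmically many policy switches when the data are monitored after every episode.

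Polynomial batch complexity is known for adversarial contexts on a fixed grid (Han et al., 2020) and for adversarial bandits (Esfandiari et al., 2021). In both cases the penalty is of order $K/B$. In our problem the initial distribution is fixed and loss information is never delayed. Only the data about a fixed kernel are batched, and the exponents are different.

**Techniques Used.** We use likelihood confidence sets (Liu et al., 2022), fixed-share updates (Herbster and Warmuth, 1998), and a reward-free warm-up before policy optimization (Sherman et al., 2024; Liu et al., 2024). Our bonus is a ratio to a covering measure, an idea from work on coverability (Xie et al., 2023; Amortila et al., 2024). The warm-up uses a simultaneous form of the determinant argument for barycentric spanners (Awerbuch and Kleinberg, 2008). Lemma C.3 is the harmonic-sum argument familiar from randomized halving. Bonuses that offset errors only in total over time appear in Jin et al. (2023), for corrupted transitions. Theorem 4.3 combines optimistic policy optimization (Cai et al., 2020) with determinant doubling (Abbasi-Yadkori et al., 2011).

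## 2 Preliminaries

**Episodic Infinite-horizon Adversarial MDPs.** We use the discounted setting of Zhao et al. (2023). The state space $\mathcal S$ is finite, and no bound depends on its size. There are $A\ge2$ actions, a known initial distribution $d_0$, a discount factor $\gamma$, and an unknown kernel $P^\star$. The losses $\ell_k:\mathcal S\times\mathcal A\to[0,1]$ are arbitrary and chosen in advance. Put $H=1/(1-\gamma)$.

The occupancy of a policy $\pi$ under a kernel $P$ is
$$q_P^\pi(s,a)=(1-\gamma)\sum_{i\ge0}\gamma^i\Pr(s_i=s,a_i=a),$$
and $q_P^\pi(s)$ is its state marginal. We drop the subscript when $P=P^\star$. The loss of $\pi$ in episode $k$ is $V_k^\pi=H\langle q^\pi,\ell_k\rangle$. We write $Q_P^\pi[c]$ for the action-value function of $\pi$ with kernel $P$ and loss $c$.

**Function Approximation.**

**Assumption 2.1.** The learner knows a class $\mathcal M\ni P^\star$ of $M\ge2$ kernels. Each has the form $P(s'\mid s,a)=\mu_P(s')^\top\phi_P(s,a)$ with factors in $\mathbb R^d$. Moreover, $\|\phi_P(s,a)\|_2\le1$ and $\|\sum_s\mu_P(s)v(s)\|_2\le\sqrt d$ for all $v:\mathcal S\to[0,1]$.

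The features are *known* if $\phi_P$ is the same for all $P\in\mathcal M$.

**Interaction Protocol.** In episode $k$ the learner runs a policy $\pi_k$, which may be randomized and history-dependent within the episode. The trajectory goes into a buffer, and $\ell_k$ is revealed. Between episodes the learner may *refit*, which means reading the buffer. Its policies and refit decisions depend only on its random seed, the past losses and the trajectories already read. The schedule is *fixed* if the refit times are chosen before the first episode, and *adaptive* otherwise. POLO obeys this protocol with a fixed schedule.

For $0\le m<K$, define
$$\mathcal R_K^m=\sum_{k=1}^KV_k^{\pi_k}-\min_{\pi_1^\star,\dots,\pi_K^\star}\sum_{k=1}^KV_k^{\pi_k^\star},$$
where the minimum is over sequences of stationary policies that change at most $m$ times. The usual regret is $\mathcal R_K^0$. We abbreviate $q_k=q^{\pi_k}$ and $q_k^\star=q^{\pi_k^\star}$.

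**Notation.** Let $\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance, and set
$$g_{P,P'}(s,a)=\mathsf h\big(P(\cdot\mid s,a),P'(\cdot\mid s,a)\big)\le\sqrt2,\qquad g_P=g_{P,P^\star}.$$
We write $\|f\|_q=\langle q,f^2\rangle^{1/2}$, and $\operatorname{avg}$ for a uniform average. For $\delta\in(0,1)$, put
$$D=d+1,\quad C=DA,\quad r=\lceil\log_2M\rceil+1,\quad\beta=64\ln\frac M\delta,\quad\Lambda=\ln\frac{MAK}\delta,\quad\lambda=\frac{\sqrt K}C.$$
For the upper bounds we assume $\lambda\ge1$. Otherwise Theorems 4.1 and 4.2 follow from $\mathcal R_K^m\le HK$, and Theorem 4.3 does not use $\lambda$.

## 3 Algorithm

POSE has a warm-up (Section 3.1) followed by policy optimization (Section 3.2). Section 3.3 adapts it to a fixed comparator.

### 3.1 Version Spaces and Warm-up

Each episode draws a time $\tau$ with $\Pr(\tau=i)=(1-\gamma)\gamma^i$. The algorithm uses only the *record* $(s_0,a_0,\dots,s_\tau,a_\tau,s_{\tau+1})$. Let $\mathcal L_t(P)$ be the log-likelihood of all transitions in the first $t$ records. The version space starts at $\mathcal V=\mathcal M$, and a refit after episode $t$ performs
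$$\mathcal V\leftarrow\Big\{P\in\mathcal V:\ \mathcal L_t(P)\ge\max_{P'\in\mathcal V}\mathcal L_t(P')-2\ln(M/\delta)\Big\}.\tag1$$
Let $\mathcal V_k$ be the version space during episode $k$. It is never empty and $M<2^r$. Hence **among any $r$ refits, at least one retains more than half of the models**.

Let $\Pi_0$ be the set of deterministic stationary policies. For a distribution $p$ on $\Pi_0$, write $q_P^p=\mathbb E_{\pi\sim p}q_P^\pi$.

**Lemma 3.1 (Common design).** Every nonempty $\mathcal V\subseteq\mathcal M$ has a distribution $p$ on $\Pi_0$, called its *design*, with the following property. For each $\pi\in\Pi_0$ there are $c_P\ge0$ with $\operatorname{avg}_{P\in\mathcal V}c_P\le D$ such that $q_P^\pi(s)\le c_Pq_P^p(s)$ for all $s$ and all $P\in\mathcal V$.

A *probe* draws $\pi\sim p$ and follows it, except that $a_\tau$ is uniform. Given $n\ge\lambda$, the warm-up has $r$ rounds. Each round runs $n_0=\lceil50H^2C^2n\rceil$ probes with the design of the current $\mathcal V$ and then refits. Let $k_0=rn_0+1$. The algorithm stops whenever $K$ episodes have been played.

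### 3.2 Policy Optimization in an Ensemble of Stale Models

Define the envelope $\nu_P(s,a)=\max_{\pi\in\Pi_0}q_P^\pi(s)$. A deterministic stationary policy maximizes the occupancy of any given state, so $q_P^\pi\le\nu_P$ for all $\pi$. Lemma 3.1 with $\mathcal V=\{P\}$ gives $\|\nu_P\|_1\le C$.

For $k\ge k_0$, each model has its own pseudo-count, bonus and potential:
$$N_k^P=n\nu_P+\sum_{j=k_0}^{k-1}q_P^{\pi_j},\qquad b_k^P=\frac{\lambda\nu_P}{N_k^P},\qquad\Gamma_k^P=\sum_{s,a}\frac{\nu_P(s,a)^2}{N_k^P(s,a)},$$
with $0/0=0$. Computing them requires no new trajectories. Both $b_k^P\in[0,1]$ and $\Gamma_k^P\in[0,C/n]$ are nonincreasing in $k$.

Given an ensemble $\mathcal U_k$ and corrections $c_k^P$ with values in $[-1,1]$, the policy is updated by
$$\widehat Q_k=\operatorname*{avg}_{P\in\mathcal U_k}Q_P^{\pi_k}[\ell_k+c_k^P],\tag2$$
$$\pi_{k+1}(a\mid s)=\Big(1-\frac1K\Big)\frac{\pi_k(a\mid s)e^{-\eta\widehat Q_k(s,a)}}{\sum_{a'}\pi_k(a'\mid s)e^{-\eta\widehat Q_k(s,a')}}+\frac1{AK},\qquad\eta=\frac1{2H}\sqrt{\frac{m+1}K}.\tag3$$

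A large drop in $\Gamma^P$ means that, according to $P$, the learner has entered poorly explored territory. The model is then suspended until the next refit.

> **Algorithm 1 (POSE).** Input: $n$, maximal epoch length $L$, threshold $\theta\in(0,1]$.
>
> 1. Run the warm-up. Set $t=k_0$ and let $\pi_{k_0}$ be uniform.
> 2. For $k=k_0,\dots,K$:
>    1. Set $\mathcal U_k=\{P\in\mathcal V:\Gamma_t^P-\Gamma_k^P\le\theta C/n\}$.
>    2. If $k-t=L$ or $|\mathcal U_k|<|\mathcal V|/2$, refit by (1), start a new epoch with $t=k$, and set $\mathcal U_k=\mathcal V$.
>    3. Run $\pi_k$ and observe $\ell_k$.
>    4. Apply (2) and (3) with $c_k^P=-b_k^P$.

For $\theta=1$ no model is ever suspended, so the schedule is fixed.

### 3.3 Pessimism Paid for by Earlier Optimism

For $m=0$ we use a variant, POSE-S. After a warm-up with $n=\lambda$, it runs in phases. Phase $j\ge1$ consists of $r$ epochs of length $T_j=\lceil K^{1-2^{-j}}\rceil$, each followed by a refit. These are the usual batched-bandit lengths. There are at most $J=\lceil\log_2\log_2K\rceil$ phases, because $T_J\ge K/2$ and $r\ge2$.

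Let $I_j$ be the first epoch of phase $j$ whose refit retains more than half of the models. Let $\mathcal W_j$ be the retained set, and let $t_j$ be the first episode after $I_j$. Throughout phase $j+1$, POSE-S applies (2) and (3) with
$$\mathcal U_k=\mathcal W_j,\qquad c_k^P=\omega_jb_{t_j}^P-\bar b_k,\qquad\bar b_k=\operatorname*{avg}_{P'\in\mathcal V_k}b_k^{P'},\qquad\omega_j=\frac{T_j}{4rT_{j+1}}.$$
For phase 1, take $\mathcal W_0=\mathcal V_{k_0}$, $t_0=k_0$ and $\omega_0=0$, and start from the uniform policy. The term $\omega_jb_{t_j}^P$ is a penalty on pairs that were poorly explored when the ensemble was selected.

## 4 Analysis

### 4.1 Regret Upper Bounds

**Theorem 4.1 (Switching comparators).** Let $6r\le B\le K$. Run POSE with $L=\lceil3K/B\rceil$, $n=\lambda+(\theta L^2)^{1/3}/C$, and one of the following choices:

- (a) $\theta=1$, a fixed schedule, for which we put $G=(K/B)^{2/3}$;
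- (b) $\theta=6r/B$, an adaptive schedule, for which we put $G=K^{2/3}/B$.

Then POSE makes at most $B$ refits, and with probability at least $1-\delta$,
$$\mathcal R_K^m=O\Big(H^2\Lambda\sqrt{mK}+H^4dA\Lambda^3\big(\sqrt K+G\big)\Big).$$

**Theorem 4.2 (Fixed comparator).** POSE-S makes at most $r(J+1)=O(\log M\log\log K)$ refits, on a fixed schedule. With probability at least $1-\delta$,
$$\mathcal R_K^0=O\big(H^4dA\Lambda^3J\sqrt K\big).$$

**Theorem 4.3 (Known features).** If the features are known, there is an algorithm with at most $d\log_2(1+K)$ adaptive refits such that, with probability at least $1-\delta$,
$$\mathcal R_K^m=O\big(H^2\Lambda\sqrt{mK}+H^4d\Lambda\sqrt K\big).$$

**Remark 4.1.** Taking $\delta=1/K$ gives the same bounds in expectation. By Theorem 4.1(a), epochs of length $L$ cost an additive $L^{2/3}$, warm-up included. Epochs as long as $K^{3/4}$ are therefore compatible with square-root regret.

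### 4.2 Proof of the Regret Upper Bounds

We prove Theorem 4.1 here. The lemmas, and Theorems 4.2 and 4.3, are proved in Appendix A. We work on the event $\mathcal E$ of Lemma C.2, which has probability at least $1-\delta$. The warm-up costs at most $Hrn_0$, and sums over $k$ below start at $k_0$.

**Lemma 4.1 (Warm-up).** Every $P\in\mathcal V_{k_0}$ satisfies $n\langle\nu_P,g_P^2\rangle\le\beta$. Consequently, for stationary $\pi$ and $0\le f\le F$,
$$\langle q^\pi,f\rangle\le2\langle q_P^\pi,f\rangle+8FH^2\beta/n.\tag4$$
If $P$ survives a refit held after episode $k-1$ or later, then
$$\langle N_k^P,g_P^2\rangle\le2\beta.\tag5$$

Take any function $Q$, and put $V(s)=\langle\pi_k(\cdot\mid s),Q(s,\cdot)\rangle$ and $\Delta=\ell_k+\gamma P^\star V-Q$. Every true occupancy $q$ satisfies $\langle q,V-\gamma P^\star V\rangle=(1-\gamma)\langle d_0,V\rangle$. Also $\langle q_k,Q-V\rangle=0$. Hence
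$$\langle q_k-q_k^\star,\ell_k\rangle=\langle q_k^\star,V-Q\rangle+\langle q_k-q_k^\star,\Delta\rangle.\tag6$$

For $Q=Q_P^{\pi_k}[\ell_k+c_k^P]$ we have $\Delta=-c_k^P+\gamma(P^\star-P)V$. Since $|V|\le2H$ and $\|p-p'\|_1\le2\mathsf h(p,p')$, the last term of (6) is at most
$$X_k^P=\langle q_k^\star-q_k,c_k^P\rangle+\langle q_k^\star+q_k,4Hg_P\rangle.$$
Let $\widehat V_k(s)=\langle\pi_k(\cdot\mid s),\widehat Q_k(s,\cdot)\rangle$. Averaging over the ensemble gives
$$\frac{\mathcal R_K^m}H\le rn_0+\underbrace{\sum_k\langle q_k^\star,\widehat V_k-\widehat Q_k\rangle}_{\text{Policy Regret Term}}+\sum_k\operatorname*{avg}_{P\in\mathcal U_k}X_k^P.\tag7$$
In POSE we have $c_k^P=-b_k^P$, so
$$X_k^P\le\underbrace{2\langle q_k,b_k^P\rangle}_{\text{Bonus Term}}+\underbrace{\big\langle q_k^\star+q_k,(4Hg_P-b_k^P)_+\big\rangle}_{\text{Staleness Term}}.\tag8$$

**Bounding the Policy Regret Term.** The weights in this term come from the true kernel, so a refit does not require restarting the policy update.

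**Lemma 4.2.** If $|\widehat Q_k|\le2H$ for all $k$, the policy regret term is at most $2H(\ln(AK)+3)\sqrt{(m+1)K}$.

**Bounding the Bonus Term.** Each model's bonuses telescope against its own pseudo-counts.

**Lemma 4.3.** Every $P\in\mathcal V_{k_0}$ satisfies $\sum_k\langle q_k,b_k^P\rangle=O(H^2C\Lambda\sqrt K)$.

**Bounding the Staleness Term.** A model that survives the next refit was accurate on the unread episodes too. Only its last epoch needs a separate argument.

**Lemma 4.4.** Every $P\in\mathcal V_{k_0}$ satisfies
$$\sum_{k:P\in\mathcal U_k}\big\langle q_k^\star+q_k,(4Hg_P-b_k^P)_+\big\rangle=O\Big(H^3C\Lambda\sqrt K+HL\sqrt{\beta\theta C/n}\Big).$$

**Completing the proof.** The choice of $n$ gives $L\sqrt{\theta C/n}\le C(\theta L^2)^{1/3}$. Thus, for each model, the right side of (8) sums over $\{k:P\in\mathcal U_k\}$ to
$$O\Big(H^3C\Lambda\big(\sqrt K+(\theta L^2)^{1/3}\big)\Big).$$
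The same bound holds for $rn_0$. The right side of (8) is nonnegative and $|\mathcal U_k|\ge|\mathcal V_k|/2$. By Lemma C.3, passing from one model to the ensemble averages costs a factor $2r$. Finally, $(\theta L^2)^{1/3}=O(\Lambda^{1/3}G)$ in both cases. Substitution into (7) proves the regret bound.

It remains to count refits. The warm-up makes $r\le B/3$, and the length rule makes at most $K/L\le B/3$. Suppose suspensions end an epoch $[t,k)$. Then
$$\operatorname*{avg}_{P\in\mathcal V_t}(\Gamma_t^P-\Gamma_k^P)>\frac{\theta C}{2n}.$$
Lemma C.3, applied to the one-step decrements of $\Gamma^P$, bounds the sum of these averages by $rC/n$. So there are at most $2r/\theta=B/3$ such epochs in case (b), and none in case (a). This count does not use $\mathcal E$. ∎

### 4.3 Regret Lower Bound

**Theorem 4.4.** Let $\gamma\ge1/2$, $1\le m<K$ and $B\ge1$. In each case below there is a class on which every algorithm of the stated kind suffers the stated regret, for some kernel in the class and some loss sequence. The constants are absolute.

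- (a) For at most $B$ refits on a fixed schedule,
$$\mathbb E\mathcal R_K^m=\Omega\big(\sqrt{mK}+(K/B)^{2/3}\big).$$
The class has three states, $A=2$, $M=3$, and known features of dimension $6$.
- (b) For at most $B$ refits on an adaptive schedule,
$$\mathbb E\mathcal R_K^m=\Omega\big(\sqrt{mK}+K^{2/3}/B\big).$$
The class has $d=A=2$ and $M=8B+1$.

*Proof sketch.* For (b), take $4B$ equally likely initial states, each with a safe and a risky action. The risky actions carry surcharges, which are lifted one at a time, every $K/(4B)$ episodes. One risky action has a hidden bias $\pm\varepsilon$.

A learner with regret $R$ can afford about $R/B$ surcharged trials per state, so it cannot detect $\varepsilon\approx\sqrt{B/R}$ in advance. Most of the $4B$ windows contain no refit. In such a window the hidden bias costs about $(K/B)(\varepsilon/B)$, which forces $R\gtrsim K^{2/3}/B$. Part (a) uses one initial state. Appendix B gives the full proof.

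**Remark 4.2.** Since $\log M=O(\log(2B))$ in these instances, Theorem 4.1 has the optimal dependence on $K$, $m$ and $B$ up to logarithms. Zhao et al. (2023) separate low-rank from linear MDPs by the dependence on $A$. Theorems 4.3 and 4.4(b) separate them with $d=A=2$. With known features, the learner can enter poorly explored territory only $O(d\log K)$ times. With unknown features, the adversary can expose that territory in many small pieces, and the learner cannot tell which piece matters.

## 5 Conclusions

We determined, up to logarithms, how the number of refits needed for square-root regret grows with $K$ in adversarial low-rank MDPs. It is polylogarithmic against a fixed comparator. Against a comparator that switches once, it is $K^{1/4}$ on a fixed schedule and $K^{1/6}$ on an adaptive one, and the last rate is caused by the unknown representation. We do not know whether the same trade-offs are attainable when each refit returns only one maximum likelihood estimate.

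## Limitations

The upper bounds are information-theoretic. POSE enumerates the version space and solves a design problem over policies, so it is not oracle-efficient. We do not claim optimal dependence on $d$, $A$, $H$ or $\log M$, and Theorem 4.1 requires $B\ge6r$. The lower bounds count every reading of trajectory data as a refit, so they do not apply to learners that monitor the data continuously.

# Appendix

## A Omitted Analysis of the Regret Upper Bounds

### A.1 The Warm-up

*Proof of Lemma 3.1.* State occupancies satisfy
$$q_P^\pi(s)=(1-\gamma)d_0(s)+\gamma\mu_P(s)^\top\mathbb E_{q_P^\pi}\phi_P.$$
For each $P$ they therefore span a space of dimension $D_P\le D$ as $\pi$ ranges over $\Pi_0$. Let $x_P^\pi\in\mathbb R^{D_P}$ be their coordinates in a basis of that space. With independent $\pi_i\sim p$, define
$$F_P(p)=\mathbb E\big|\det(x_P^{\pi_1},\dots,x_P^{\pi_{D_P}})\big|.$$
Let $F_P(\pi,p)$ be the same expectation with $\pi_1$ fixed to $\pi$.

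Choose $p$ to maximize $\prod_{P\in\mathcal V}F_P(p)$. The maximum is positive, because all factors are positive when $p$ has full support. Differentiating the logarithm toward the point mass at $\pi$ gives
$$\sum_{P\in\mathcal V}D_P\Big(\frac{F_P(\pi,p)}{F_P(p)}-1\Big)\le0.$$
So the numbers $c_P=D_PF_P(\pi,p)/F_P(p)$ have average at most $D$.

Cramer's identity holds for arbitrary vectors in $\mathbb R^j$:
$$\det(x_1,\dots,x_j)\,x=\sum_{i=1}^j\det(x_1,\dots,x_{i-1},x,x_{i+1},\dots,x_j)\,x_i.$$
Apply it with $x=x_P^\pi$ and $x_i=x_P^{\pi_i}$, evaluate the corresponding occupancies at $s$, and take absolute values and expectations. The $i$-th determinant on the right is independent of $\pi_i$. Hence $F_P(p)q_P^\pi(s)\le D_PF_P(\pi,p)q_P^p(s)$. ∎

*Proof of Lemma 4.1.* Write $z_P^\pi(s,a)=q_P^\pi(s)/A$, and define $z_P^p$ likewise. Under $P$, the pair $(s_\tau,a_\tau)$ in a probe has law $z_P^p$.

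Choose a warm-up round that retains more than half of the models. Let $p$ be its design and $\mathcal V'$ its survivors, which include $P^\star$ and all of $\mathcal V_{k_0}$. Fix $\pi\in\Pi_0$. Some $P'\in\mathcal V'$ has $c_{P'}\le2D$ in Lemma 3.1. Lemma C.2 then gives
$$\|g_{P',P}\|_{z_{P'}^\pi}\le\epsilon:=\sqrt{2D\beta/n_0}\qquad\text{for all }P\in\mathcal V'.$$
Applying this to $P$ and to $P^\star$ yields $\|g_P\|_{z_{P'}^\pi}\le2\epsilon$. Since $q_{P'}^\pi\le Az_{P'}^\pi$, Lemma C.1(b) gives
$$\mathsf h(z_{P'}^\pi,z_P^\pi)=\mathsf h(q_{P'}^\pi,q_P^\pi)\le2H\sqrt A\,\epsilon.$$
By Lemma C.1(a), $\|g_P\|_{z_P^\pi}\le5H\sqrt A\,\epsilon$. This conclusion no longer involves $P'$, and it holds for every $\pi\in\Pi_0$.

The design $p'$ of $\{P\}$ satisfies $\nu_P\le Cz_P^{p'}$. Therefore
$$\langle\nu_P,g_P^2\rangle\le25H^2AC\epsilon^2=50H^2C^2\beta/n_0\le\beta/n.$$
Lemma C.1(b) now gives $\mathsf h^2(q_P^\pi,q^\pi)\le4H^2\beta/n$ for every stationary $\pi$, and (4) follows from Lemma C.1(a). For (5), add the bound of Lemma C.2 for the pair $(P,P^\star)$. ∎

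### A.2 Bounding the Policy Regret Term

*Proof of Lemma 4.2.* We have $\eta|\widehat Q_k|\le1$. Use $e^{-x}\le1-x+x^2$ for $|x|\le1$ and $\ln(1-1/K)\ge-2/K$ in (3) to obtain
$$\eta\big(\widehat V_k(s)-\widehat Q_k(s,a)\big)\le\ln\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)}+4\eta^2H^2+\frac2K.$$
Consider an interval on which $q_k^\star$ is constant. After weighting by $q_k^\star$, the logarithms telescope to at most $\ln(AK)$, because $\pi_k\ge1/(AK)$. There are at most $m+1$ such intervals. The total is thus at most $\big((m+1)(\ln(AK)+1)+2\big)/\eta$, which implies the claim. ∎

### A.3 Bounding the Bonus Term

*Proof of Lemma 4.3.* Where $\nu_P>0$, we have $q_P^{\pi_k}/N_k^P\le1/n\le1$, and hence $q_P^{\pi_k}/N_k^P\le2\ln(N_{k+1}^P/N_k^P)$. Also $N_{K+1}^P\le(1+K)N_{k_0}^P$. Thus
$$\sum_k\langle q_P^{\pi_k},b_k^P\rangle\le2\lambda C\ln(1+K)=2\sqrt K\ln(1+K).$$
Now apply (4) with $F=1$, and use $K/n\le K/\lambda=C\sqrt K$. ∎

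### A.4 Bounding the Staleness Term

We first record two estimates. Let $P\in\mathcal V_{k_0}$, $\omega>0$, $u\ge k_0$, and $f=(4Hg_P-\omega b_u^P)_+$. Since $f\le6H$ and $q_P^\pi\le\nu_P$, inequality (4) gives
$$\langle q_k^\star+q_k,f\rangle\le4\langle\nu_P,f\rangle+96H^3\beta/n.\tag9$$
Since $(x-y)_+\le x^2/(4y)$ for $y>0$, we also have the pointwise bound
$$\nu_Pf\le\frac{4H^2}{\omega\lambda}N_u^Pg_P^2.\tag{10}$$

*Proof of Lemma 4.4.* Fix $k$ with $P\in\mathcal U_k$, and take $\omega=1$ and $u=k$. If $P$ survives a refit at the end of the current epoch, then (5) and (10) give $\langle\nu_P,f\rangle\le8H^2\beta/\lambda$.

Otherwise this is the last epoch in which $P$ belongs to the version space. Let $t$ be its first episode, so that (5) holds for $N_t^P$. Put
$$E=\{(s,a):N_k^P(s,a)>2N_t^P(s,a)\}.$$
By (10), the pairs outside $E$ contribute at most $16H^2\beta/\lambda$ to $\langle\nu_P,f\rangle$.

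On $E$ we have $1/N_t^P\le2(1/N_t^P-1/N_k^P)$. Since $P$ is not suspended,
$$\sum_E\frac{\nu_P^2}{N_t^P}\le2(\Gamma_t^P-\Gamma_k^P)\le\frac{2\theta C}n.$$
The Cauchy–Schwarz inequality and (5) give
$$\sum_E\nu_Pf\le4H\sum_E\nu_Pg_P\le4H\sqrt{\frac{2\theta C}n}\sqrt{2\beta}=8H\sqrt{\frac{\beta\theta C}n}.$$
This extra term occurs in at most $L$ episodes. Summing (9) over $k$ and using $K/n\le K/\lambda=C\sqrt K$ proves the lemma. ∎

### A.5 Proof of Theorem 4.2

The number of refits follows from the schedule. Inequalities (7), (9) and (10) and Lemmas 4.1–4.3 do not use the refit rule or the particular corrections of Algorithm 1, so they apply to POSE-S.

The comparator has a constant occupancy $q^\star$. For $k$ in phase $j+1$ and $P\in\mathcal W_j$, put $f=(4Hg_P-\omega_jb_{t_j}^P)_+$. Then
$$X_k^P\le\langle q^\star,2\omega_jb_{t_j}^P-\bar b_k\rangle+\langle q_k,\bar b_k\rangle+\langle q^\star+q_k,f\rangle.\tag{11}$$
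We average each term over $P$ and sum over $k$.

*First term.* Let $j\ge1$ and $k\in I_j$. The set $\mathcal W_j$ contains more than half of $\mathcal V_k$, and the bonuses are nonincreasing. Hence $\bar b_k\ge\frac12\operatorname{avg}_{P\in\mathcal W_j}b_{t_j}^P$. It follows that, pointwise,
$$\sum_{k\in\text{phase }j+1}\ \operatorname*{avg}_{P\in\mathcal W_j}2\omega_jb_{t_j}^P\le\frac{T_j}2\operatorname*{avg}_{P\in\mathcal W_j}b_{t_j}^P\le\sum_{k\in I_j}\bar b_k.$$
The epochs $I_j$ are disjoint and $\omega_0=0$, so the first terms have a nonpositive sum. This cancellation across phases is where the fixed comparator is needed.

*Second term.* By Lemmas 4.3 and C.3, its sum is $O(rH^2C\Lambda\sqrt K)$.

*Third term.* In phase 1 it is at most $12H$ per episode, for a total of $O(rH\sqrt K)$. In phase $j+1\ge2$, inequalities (5), (9) and (10) bound it by
$$\frac{32H^2\beta}{\omega_j\lambda}+\frac{96H^3\beta}n.$$
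Since $T_{j+1}^2/T_j\le4K$, we have $rT_{j+1}/\omega_j\le16r^2K$. The total over all phases is therefore $O\big((Jr^2H^2+H^3)\beta C\sqrt K\big)$.

Insert these bounds, Lemma 4.2 and $rn_0=O(rH^2C\sqrt K)$ into (7). ∎

### A.6 Proof of Theorem 4.3

*Algorithm.* There is no warm-up, and $\pi_1$ is uniform. At the start of each epoch choose any $\widehat P\in\mathcal V$, and set
$$w(s,a)=\max_{P\in\mathcal V}\|P(\cdot\mid s,a)-\widehat P(\cdot\mid s,a)\|_1\le2.$$
Let $\widehat Q_k\in[0,H]$ be the fixed point of the contraction $Q\mapsto(\ell_k-Hw+\gamma\widehat PV)_+$, where $V(s)=\langle\pi_k(\cdot\mid s),Q(s,\cdot)\rangle$. Update the policy by (3).

Put $\widehat x_k=\langle q_{\widehat P}^{\pi_k},w\rangle$. Refit when the sum of $\widehat x_k^2$ over the epoch reaches $\kappa=64H^2(\beta+d)$, unless this would exceed $d\log_2(1+K)$ refits. The rule reads no new trajectories.

*Number of refits.* We show that the cap is never binding on $\mathcal E$. Put $x_k=\langle q_k,w\rangle$. Since $|w-1|\le1$, Lemma C.1(b) gives
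$$|x_k-\widehat x_k|\le\|q_k-q_{\widehat P}^{\pi_k}\|_1\le H\min(x_k,\widehat x_k).$$
So $x_k$ and $\widehat x_k$ are within a factor $2H$ of each other.

Let $\Sigma_t=I+\sum_{k<t}\mathbb E_{q_k}\phi\phi^\top$, and consider an epoch starting at $t$. For $P\in\mathcal V$ and $|v|\le1$, we have $(P-\widehat P)v=\phi^\top y$ with $\|y\|_2\le4\sqrt d$. Moreover, $(\phi^\top y)^2\le8g_P^2+8g_{\widehat P}^2$. Lemma C.2 for the pairs $(P^\star,P)$ and $(P^\star,\widehat P)$ gives $\|y\|_{\Sigma_t}^2\le16(\beta+d)$. Hence $w^2\le16(\beta+d)\|\phi\|_{\Sigma_t^{-1}}^2$, and
$$\widehat x_k^2\le4H^2\langle q_k,w^2\rangle\le\kappa\,\mathbb E_{q_k}\|\phi\|_{\Sigma_t^{-1}}^2.$$
If the threshold is reached after episode $t'-1$, then $\operatorname{tr}\big(\Sigma_t^{-1}(\Sigma_{t'}-\Sigma_t)\big)\ge1$, so $\det\Sigma_{t'}\ge2\det\Sigma_t$. Since $\det\Sigma_{K+1}\le(1+K)^d$, this happens at most $d\log_2(1+K)$ times.

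*Regret.* We have $|(P^\star-\widehat P)\widehat V_k|\le Hw$ and $\ell_k+\gamma P^\star\widehat V_k\ge0$. The residual in (6) therefore satisfies $0\le\Delta\le2Hw$. Beyond the policy regret term, the regret is at most
$$2H^2\sum_kx_k\le4H^3\sum_k\widehat x_k\le4H^3\sqrt{K(\kappa+4)\big(1+d\log_2(1+K)\big)}=O(H^4d\Lambda\sqrt K).$$
Lemma 4.2 completes the proof. ∎

## B Omitted Analysis of the Regret Lower Bound

### B.1 Construction of the Hard Instances

Put $S=1$ for part (a) and $S=4B$ for part (b). The states are $x_1,\dots,x_S$ and two absorbing states $s^g,s^b$. The initial state is uniform on the $x_j$, and the actions are $0$ and $1$.

Under $P_0$, every pair $(x_j,a)$ leads to $s^g$ or $s^b$ with equal probability. For $\varepsilon\in(0,1/4]$, the kernel $P_{j,\pm}$ differs from $P_0$ only at $(x_j,1)$, where $s^b$ has probability $1/2\pm\varepsilon$. The class consists of these $2S+1$ kernels.

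Assumption 2.1 holds with $d=2$, by taking
$$\mu(s^g)=e_1,\quad\mu(s^b)=e_2,\quad\mu(x_j)=0,\quad\phi_P(s,a)=\big(P(s^g\mid s,a),P(s^b\mid s,a)\big).$$
For $S=1$, it also holds with the known one-hot features of the six state-action pairs.

The loss is always $0$ at $s^g$ and $(1-\gamma)/\gamma\le1$ at $s^b$. Entering $s^b$ thus has total discounted cost $1$.

### B.2 Proof of Theorem 4.4

It suffices to prove the two terms separately.

**The term $\sqrt{mK}$.** This is the standard experts argument. Under $P_0$, give action $0$ loss $1/2$ at every $x_j$. Give action $1$ a fair $\{0,1\}$ loss, common to all $j$ and independent across episodes. In expectation, every learner loses as much as the policy that always plays $0$. A comparator that chooses the better action on each of $m+1$ blocks gains $\Omega\big(\sqrt{\lfloor K/(m+1)\rfloor}\big)$ per block. Some realization of the losses therefore forces regret $\Omega(\sqrt{mK})$.

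**Parameters for the second term.** Let $W=\lfloor K/(4B)\rfloor$. If $W<3S^2$, the second term is $O(K^{1/3})$ and there is nothing more to prove. Otherwise put
$$R=\frac1{26}\Big(\frac{W^2}S\Big)^{1/3},\qquad\varepsilon=\frac1{16}\sqrt{\frac SR}\le\frac14.$$
The quantity $R$ has the claimed order in both cases. Since $\mathcal R_K^m\ge\mathcal R_K^1$, it is enough to find an instance with $\mathbb E\mathcal R_K^1>R$.

**The losses.** Divide the first $4BW$ episodes into $4B$ windows of length $W$. Call a window *blind* if no refit occurs between two of its episodes. At most $B$ windows are not blind.

In case (b), assign the $j$-th window to $x_j$. In case (a), the schedule depends only on the seed, so some window is blind with probability at least $3/4$. Assign that window to $x_1$.

Let $t_j$ be the number of episodes before the window of $x_j$, and let $F_j$ be the event that this window is blind. Set
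$$\ell_k(x_j,0)=0,\qquad\ell_k(x_j,1)=\mathbf 1\{k\le t_j\}.$$
In both cases $\sum_j\Pr_0(F_j^c)\le S/4$, where the subscript indicates the kernel $P_0$.

**A state that is rarely tested.** Suppose that $\mathbb E\mathcal R_K^1\le R$ under every kernel in the class. Let $Z_j$ count the episodes $k\le t_j$ that begin with $(x_j,1)$. Comparison with always playing $0$ gives $\sum_j\mathbb E_0Z_j\le R$. Consequently,
$$\sum_j\Big(4\Pr\nolimits_0(F_j^c)+\frac SR\,\mathbb E_0Z_j\Big)\le2S.$$
Some $j$ therefore has $\Pr_0(F_j)\ge1/2$ and $\mathbb E_0Z_j\le2R/S$. Fix this $j$.

Let $\mathcal H$ consist of the seed and the first $t_j$ trajectories. For $\varepsilon\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12\pm\varepsilon)\big)=-\tfrac12\ln(1-4\varepsilon^2)\le4\varepsilon^2.$$
By the chain rule, the divergence from the law of $\mathcal H$ under $P_0$ to its law under $P_{j,\pm}$ is at most $8R\varepsilon^2/S=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

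**Regret in the blind window.** Under $P_{j,+}$, always playing $0$ is optimal in every episode. Under $P_{j,-}$, the same holds except that action $1$ is optimal at $x_j$ after episode $t_j$. Each of these comparators switches at most once, and regret against it is nonnegative in every episode.

Let $\alpha$ be the average, over the window of $x_j$, of the probability that $\pi_k$ plays action $1$ when started at $x_j$. Put $Y_+=\alpha\mathbf 1_{F_j}$ and $Y_-=(1-\alpha)\mathbf 1_{F_j}$. Under $P_{j,\pm}$, the regret is at least $(W\varepsilon/S)Y_\pm$.

Until its first refit inside the window, the learner has no information beyond $\mathcal H$ and the fixed losses. Thus $F_j$ is determined by $\mathcal H$, and so is $\alpha$ on $F_j$. Both $Y_\pm$ are therefore $[0,1]$-valued functions of $\mathcal H$, and
$$\mathbb E_{j,+}Y_++\mathbb E_{j,-}Y_-\ge\Pr\nolimits_0(F_j)-\frac14\ge\frac14.$$
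It follows that $2R\ge W\varepsilon/(4S)$, that is, $R^{3/2}\ge W/(128\sqrt S)$. This contradicts the definition of $R$, because $26^{3/2}>128$. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Change of measure and simulation).**

(a) For distributions $q,q'$ and any function $f$,
$$\big|\|f\|_q-\|f\|_{q'}\big|\le\|f\|_\infty\mathsf h(q,q').$$
In particular, if $0\le f\le F$, then $\langle q,f\rangle\le2\langle q',f\rangle+2F\mathsf h^2(q,q')$.

(b) For stationary $\pi$, let $q=q_P^\pi$ and $q'=q_{P'}^\pi$. Then
$$\mathsf h(q,q')\le2H\|g_{P,P'}\|_q,\qquad\|q-q'\|_1\le H\,\mathbb E_q\|P(\cdot\mid s,a)-P'(\cdot\mid s,a)\|_1.$$

*Proof.* (a) Use the triangle inequality for the vectors $f\sqrt q$ and $f\sqrt{q'}$. For the second claim, apply the first to $\sqrt f$ and square.

(b) The distance between $q$ and $q'$ equals the distance between their state marginals, which are $(1-\gamma)d_0+\gamma qP$ and $(1-\gamma)d_0+\gamma q'P'$. Joint convexity of $\mathsf h^2$, the triangle inequality and data processing give
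$$\mathsf h(q,q')\le\sqrt\gamma\big(\mathsf h(qP,qP')+\mathsf h(qP',q'P')\big)\le\sqrt\gamma\big(\|g_{P,P'}\|_q+\mathsf h(q,q')\big).$$
Rearrange and use $\sqrt\gamma/(1-\sqrt\gamma)\le2H$. The $\ell_1$ argument is the same with $\gamma$ in place of $\sqrt\gamma$. ∎

For the next lemma, condition on everything before episode $k$, which fixes the policy or probe design of that episode. Let $\mathbb P_{P,k}$ be the law its record would have under $P$, and let $\rho_{P,k}$ be the marginal law of $(s_\tau,a_\tau)$. After the warm-up, $\rho_{P,k}=q_P^{\pi_k}$.

**Lemma C.2 (Likelihood confidence sets).** There is an event $\mathcal E$ of probability at least $1-\delta$ on which $P^\star$ is never removed, and any $P,P'$ that survive a refit after episode $t$ satisfy
$$\sum_{k\le t}\langle\rho_{P,k},g_{P,P'}^2\rangle\le\beta.$$

*Proof.* The probabilities of $\tau$ and of the actions cancel in the likelihood ratio of a record. The square root of this ratio has conditional mean $1-\frac12\mathsf h^2(\mathbb P_{P,k},\mathbb P_{P^\star,k})$. Define
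$$U_t(P)=\mathcal L_t(P)-\mathcal L_t(P^\star)+\sum_{k\le t}\mathsf h^2(\mathbb P_{P,k},\mathbb P_{P^\star,k}).$$
Then $\exp(U_t(P)/2)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $U_t(P)\le2\ln(M/\delta)$ for all $t$ and $P$.

On this event, (1) retains $P^\star$. Every survivor has $\sum_{k\le t}\mathsf h^2(\mathbb P_{P,k},\mathbb P_{P^\star,k})\le4\ln(M/\delta)$. Any two survivors therefore have $\sum_{k\le t}\mathsf h^2(\mathbb P_{P,k},\mathbb P_{P',k})\le16\ln(M/\delta)$.

Finally, write $\rho=\rho_{P,k}$ and $\rho'=\rho_{P',k}$. The last transition of the record has law $\rho\otimes P$ under $P$. The triangle inequality and data processing give
$$\|g_{P,P'}\|_\rho=\mathsf h(\rho\otimes P,\rho\otimes P')\le\mathsf h(\rho\otimes P,\rho'\otimes P')+\mathsf h(\rho',\rho)\le2\mathsf h(\mathbb P_{P,k},\mathbb P_{P',k}).$$
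Square and sum over $k$. ∎

**Lemma C.3 (Averaging over nested sets).** Let $\mathcal V_k\subseteq\mathcal M$ be nonempty and nonincreasing. Suppose that $Y_k^P\ge0$ and $\sum_{k:P\in\mathcal V_k}Y_k^P\le Y$ for every $P$. Then
$$\sum_k\operatorname*{avg}_{P\in\mathcal V_k}Y_k^P\le(1+\ln M)Y\le rY.$$

*Proof.* Order the models from longest-lived to shortest-lived. Every $\mathcal V_k$ that contains the $i$-th model has at least $i$ elements. That model therefore contributes at most $Y/i$, and $\sum_{i\le M}1/i\le1+\ln M$. ∎
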